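# Score-based Greedy Search for Latent Causal Structure without Pure Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong et al. (2026) showed that a greedy likelihood search recovers the Markov equivalence class of a linear Gaussian model with causally related latent variables, provided that every group of $k$ latent variables has $2k$ pure observed children. We obtain the same conclusion, with a new greedy search, for a strictly larger class that we call circuit factor models. The class contains graphs with no pure children, graphs with $k+1$ pure children per group and latent triangles, and graphs in which $m$ latent variables are measured by only $m+O(1)$ observed variables. Its degree condition cannot be lowered by one. We also show that $2k$ is not the minimal number of pure children when the latent graph is unrestricted. The number needed for identifiability from equality constraints is $k+\sqrt{2k}+O(1)$.

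## 1 Introduction and Related Work

In many studies the variables of causal interest are latent, and only noisy indicators of them are recorded. Structure identification then means finding the number of latent variables, their indicators, and the causal graph among them. For Gaussian data, all of this must be read from one covariance matrix.

Most solutions rely on *pure children*, which are indicators of a single latent variable or group. Tetrad methods use three per latent variable (Silva et al., 2006). Rank methods use $k+1$ for a group of size $k$, together with further neighbours and restrictions on the latent graph (Huang et al., 2022; Dong et al., 2024). Anandkumar et al. (2013) replace purity by graph expansion, but their removal of measurement noise uses three times as many observed as latent variables.

Among score-based methods, Ng et al. (2024) gave an exact search. Dong et al. (2026) gave a greedy one, LGES, for the Generalized N Factor Model (GNFM). The GNFM allows any graph among the latent groups and requires $2k$ pure children per group, a number that its authors describe as minimal. The later method of Zhang et al. (2026) allows impure indicators, but takes the measurement structure as known. Can a greedy search recover the whole structure when pure children are scarce or absent?

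This raises three questions. (i) Which graphical condition can replace purity? (ii) How many pure children are needed when one does rely on them? (iii) How can a greedy search avoid a wrong simplification that fits perfectly? We answer them in Sections 3.1–3.2, 3.3 and 4.

- We introduce circuit factor models, which include every GNFM, and prove that algebraic equivalence implies Markov equivalence among them (Theorem 1).
- We give a second criterion for identifiability (Theorem 2). For a group with at least two other neighbours, we determine the required number of pure children to within one (Theorem 3).
- We give a greedy search that is consistent on all circuit factor models (Theorem 4). This is our main result, and it extends the guarantee that Dong et al. (2026, Theorem 3) give for the GNFM.

Appendix A gives further comparisons and credits. The proofs are in Appendix B.

## 2 Preliminaries

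### 2.1 Problem Setting

**Definition 1 (Grouped Factor Model).** A grouped factor model is a DAG $\mathcal G$ on observed variables $X_1,\dots,X_n$ and $m$ latent variables, partitioned into groups $L_p$ of sizes $k_p$. Each observed variable has at least one parent and no child. Members of a group are nonadjacent and have the same parents and the same children.

Let $\mathcal D$ be the induced DAG on the groups. Write $\mathrm{ch}(p)\subseteq[n]$ for the observed children of group $p$, and $\mathrm{pa}(A)$ for the set of groups with a child in $A\subseteq[n]$. For a set $T$ of groups, put $\mathrm{ch}(T)=\bigcup_{p\in T}\mathrm{ch}(p)$ and $k(T)=\sum_{p\in T}k_p$.

An observed variable is a *pure child* of $p$ if $p$ is its only parent group. The *degree* $\deg(p)$ is the number of neighbours, observed or latent, of one member of $L_p$. A GNFM is a grouped factor model in which every group has at least $2k_p$ pure children.

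The variables satisfy $L=F^\top L+\epsilon_L$ and $X=\Lambda L+\epsilon_X$, with independent Gaussian errors and coefficients supported on $\mathcal G$. Put $Y=\Lambda L$ and $\Phi=\mathrm{Cov}(L)$. The observed covariance is
$$\Sigma=S+D,\qquad S=\Lambda\Phi\Lambda^\top,\qquad D\text{ diagonal}.$$
Let $\mathcal M(\mathcal G)$ be the set of these matrices. Let $V(\mathcal G)$ be its complex Zariski closure, which is irreducible, and let $H(\mathcal G)$ be its ideal of equality constraints. The dimension of $\mathcal G$ is that of $V(\mathcal G)$. Graphs with the same $H$ are *algebraically equivalent*.

The set $\mathcal M(\mathcal G)$ is unchanged if $\Phi$ ranges over all positive definite matrices that are Markov to $\mathcal D$, with groups as vector-valued nodes. Indeed, a change of basis within each group diagonalizes its residual covariance and preserves all zero patterns.

**Definition 2 (Markov Equivalence).** Two grouped factor models are Markov equivalent if, after relabelling groups, they have the same group sizes, the same sets $\mathrm{ch}(p)$, and Markov equivalent group DAGs.

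Equivalence has to be read at the level of groups, for the GNFM as well. If there are two groups, with $k_p=2$ and $k_q=1$, then $p\to q$ and $q\to p$ give the same model, although only the first has a v-structure among individual latent variables.

**Assumption 1 (Rank Faithfulness).** Every submatrix of the covariance matrix of $(Y,L)$ has its generic rank.

We call such parameters *faithful*. The assumption is not identical to the generalized faithfulness of Dong et al. (2026), but both exclude only a Lebesgue null set. Theorems 1–3 are statements about graphs and need neither.

### 2.2 Likelihood Score

Let $\hat\Sigma$ be the sample covariance of $N$ independent observations. For a set $\mathcal M$ of positive definite matrices, define
$$\mathrm{score}(\mathcal M)=\sup_{\Sigma\in\mathcal M}\ -\tfrac12\big(\mathrm{tr}(\Sigma^{-1}\hat\Sigma)+\log\det\Sigma\big).$$
The score of a graph is that of $\mathcal M(\mathcal G)$. As in the analysis of LGES, we assume that scores are evaluated exactly.

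## 3 Score-Based Identifiability Theory without Pure Children

### 3.1 Graphical Assumption

The first condition keeps different groups from being rotated into each other.

**Definition 3 (Separation).** $\mathcal G$ is *separated* if every group $p$ satisfies $|\mathrm{ch}(p)|>k_p$ and
$$|\mathrm{ch}(T)\setminus\mathrm{ch}(p)|\ \ge\ k(T)+1\quad\text{for every nonempty set }T\text{ of groups with }p\notin T.\tag{1}$$

This is a grouped, local form of the expansion condition of Anandkumar et al. (2013). It holds if every group has $k_p+1$ pure children. For a complete latent graph it is necessary.

**Proposition 1 (Necessity of Separation).** Suppose $\mathcal G$ has at least two groups, $\mathcal D$ is complete, and $\mathcal G$ is not separated. Then some grouped factor model on the same variables is algebraically equivalent, but not Markov equivalent, to $\mathcal G$.

The second condition lets us remove the measurement noise.

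**Definition 4 (Circuit).** A *circuit* is a minimal set of observed variables that cannot be matched to distinct latent parents. We write $g(p)$ for the smallest size of a circuit that meets $\mathrm{ch}(p)$.

For example, any $k_p+1$ pure children of $p$ form a circuit. In a separated graph every observed variable lies in a circuit (Lemma 2).

**Definition 5 (Circuit Factor Model).** A circuit factor model (CFM) is a separated graph in which each group $p$ satisfies at least one of the following:

- (a) $\deg(p)\ge 2g(p)$;
- (b) $p$ has at least $2k_p$ pure children.

Every GNFM is a CFM, by (b). Condition (a) does not mention purity, and it counts latent neighbours along with observed children.

**Example 1 ($k+1$ pure children).** Suppose each group has $k_p+1$ pure children and at least $k_p+1$ further neighbours. Then the graph is a CFM, whatever triangles it contains.

**Example 2 (No pure children).** Arrange $m\ge3$ single latent variables in a ring, and give each consecutive pair three common children. A set $T$ avoiding $p$ meets at least $\max(1,|T|-1)$ of the pairs that avoid $p$, so (1) holds. Also $g(p)\le3$ and $\deg(p)\ge6$. This is a CFM for every latent DAG.

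**Example 3 (Almost as many latent as observed variables).** Split $m$ single latent variables into blocks of size $h\ge2$. Give each block its own $h+3$ observed variables, and let its $a$th latent variable have children $a$, $a+1$ and $a+3$.

Two latent variables share at most one child, and each has a child that all earlier ones lack. Hence any $t\ge2$ of them have at least $t+3$ children, which is (1). Circuits lie within blocks, so $g(p)\le h+1$. We obtain a CFM with $n=(1+3/h)m$ for every latent DAG of minimum degree at least $2h-1$. Taking $h=m/3$ gives $n=m+9$, whereas every GNFM has $n\ge2m$.

### 3.2 Identifiability and Global Consistency

**Theorem 1 (Identifiability of Circuit Factor Models).** If $\mathcal G$ and $\mathcal G'$ are CFMs and $H(\mathcal G)=H(\mathcal G')$, then they are Markov equivalent.

The proof treats circuits in order of size. Each circuit determines the noise variances of its members, apart from one harmless exception. Those variances then rule out false circuits of the next size.

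A second criterion covers large groups with few neighbours. Say that a graph has *locally identifiable noise* if, at generic parameters, no directional derivative $\dot S$ of $S$ is a nonzero diagonal matrix. This is a rank condition on a Jacobian.

**Definition 6 (Redundant Model).** A separated graph is *redundant* if $|\mathrm{ch}(p)|\ge k_p+2$ for every $p$, and deleting any one observed variable leaves a graph with locally identifiable noise.

**Theorem 2 (Identifiability of Redundant Models).** If $\mathcal G$ is redundant, $\mathcal G'$ is any separated graph, and $H(\mathcal G)=H(\mathcal G')$, then they are Markov equivalent.

**Corollary 1 (Global Consistency by Score).** Let $\mathbb G$ consist of all CFMs and all redundant models on $n$ observed variables, and let $\mathcal G^*\in\mathbb G$. For almost all parameters of $\mathcal G^*$, every graph of least dimension among the maximizers of the population score in $\mathbb G$ is Markov equivalent to $\mathcal G^*$.

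### 3.3 How Many Pure Children Are Needed?

Say that a group has *type* $(k,c,d)$ if it has $k$ members, exactly $k+c$ pure children, and $d$ other neighbours. Put
$$f(c,d)=\binom c2+cd .$$

**Theorem 3 (Threshold for Pure Children).**

1. If the type of every group satisfies $c\ge2$ and $f(c-1,d)\ge k$, then the graph is redundant. It is therefore identifiable among all separated graphs.
2. Let $c\ge1$, $d\ge2$ and $f(c,d)\le k$. Then there are two separated graphs that are algebraically equivalent but not Markov equivalent. Each has one group of type $(k,c,d)$ and one other group, which may have arbitrarily many pure children.

**Remark 1.** Theorem 3 has three consequences.

- For $d\ge2$, let $c_0$ be the least $c$ with $f(c,d)>k$. Identifiability can fail for every $1\le c<c_0$, and part 1 applies for every $c>c_0$.
- For an unrestricted latent graph, $k+\lceil\sqrt{2k}\rceil+2$ pure children per group suffice. Taking $d=2$ shows that $k+c$ do not suffice when $1\le c\le\sqrt{2k}-3/2$.
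- Taking $c=1$ and $d=k\ge2$ in part 2 gives a group with $\deg(p)=2g(p)-1$. So Theorem 1 becomes false if the bound in Definition 5(a) is lowered by one.

## 4 Score-based Greedy Search for Circuit Factor Models

### 4.1 General Design for Greedy Search

We keep the acceptance rule of LGES: propose a smaller model, and move to it if the score falls by at most $\delta$. We change the states for two reasons. LGES starts with $\lfloor n/2\rfloor$ latent variables, which is too few for Example 3. It also assigns parents to a low-rank set as soon as it finds one, whereas an impure circuit does not reveal its parent groups. Our states record ranks and postpone that assignment.

**Definition 7 (Rank State).** A rank state is a set $\mathcal C$ of *bounds* $(A,t)$, with $A\subseteq[n]$ and $0\le t\le n$. Its model is
$$\mathcal M(\mathcal C)=\{S'+D'\succ0:\ S'\succeq0,\ D'\succeq0\text{ diagonal},\ \mathrm{rank}\,S'_{A,\cdot}\le t\text{ for all }(A,t)\in\mathcal C\}.$$

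A bound says that, in some latent basis, only $t$ latent variables have edges into $A$. Different bounds may use different bases. To *propose* $(A,t)$ is to add it to the state if the score falls by at most $\delta$. Proposals with $t<0$ are rejected.

### 4.2 Algorithm: Circuit Greedy Equivalence Search (CGES)

The initial state is empty, so its model is saturated.

**Phase 1 (Circuits).** For $s=1,2,\dots$, propose $(A,s-1)$ for each $s$-set $A$ that contains no previously accepted set. Stop after the first complete round in which the accepted sets cover $[n]$.

**Phase 2 (Groups).** Propose $([n],t)$ for $t=n-1,n-2,\dots$ until a rejection, and let $\hat m$ be the last accepted value. Read "$\nu(B)\ge a$" as "the proposal $([n]\setminus B,\hat m-a)$ is accepted". Then run the following *grouping loop*. For $s=1,2,\dots$ and each $s$-set $B$ with $\nu(B)\ge1$:

1. Form $\bar B=B\cup\{j\notin B:\nu(B\cup\{j\})\ge2\}$.
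2. If $\bar B$ contains no recorded child set, record a group with child set $\bar B$ and size $|\bar B|-s+1$.

Stop when the recorded sizes sum to $\hat m$.

**Phase 3 (Latent graph).** States are now equivalence classes of DAGs on the recorded groups, with the child sets fixed. Start from the complete DAG. The neighbours of a class are obtained by deleting one edge from one of its members, as in the Delete operator of Chickering (2002). Move to any neighbour whose score is lower by at most $\delta$. When there is none, return the current graph.

If a phase cannot be completed, the algorithm reports failure.

### 4.3 Asymptotic Correctness of CGES

Let $\Sigma^*$ be the true covariance. In an *oracle run*, a move is accepted exactly when $\Sigma^*$ lies in the Euclidean closure of the proposed model.

**Lemma 1 (Correctness of Phases 1 and 2).** Let $\mathcal G^*$ be a CFM with faithful parameters. In an oracle run, Phase 1 accepts only circuits of $\mathcal G^*$, and Phase 2 returns the true group sizes and child sets.

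**Theorem 4 (Correctness of CGES).** Let $\mathcal G^*$ be a CFM with faithful parameters. Suppose $\delta=\delta_N$ satisfies $\delta_N\to0$ and $N\delta_N\to\infty$. Then CGES returns the Markov equivalence class of $\mathcal G^*$ with probability tending to one.

One may take $\delta_N=(\log N)/N$. Suppose every observed variable lies in a circuit of size at most $s_1$, and every group has at most $s_2$ observed children. Then Phases 1 and 2 use $O(n^{s_1}+n^{s_2+1})$ score evaluations in an oracle run.

## 5 Conclusion

Greedy recovery of latent causal structure does not require pure children. It suffices that the groups are separated and that each has twice as many neighbours as the size of its smallest circuit. Since latent neighbours count towards this degree, a densely connected latent system can be identified from few indicators.

## A Detailed Discussion about Related Work

**Latent variable causal discovery.** The counts in Example 1 are those of Huang et al. (2022) and Dong et al. (2024). The latter exclude latent variables from triangles, but allow hierarchies and observed causes, which we do not. Kim and Zhou (2026) allow nonlinearity and require a pure child for each factor. Dai et al. (2026) characterize equivalence under non-Gaussianity.

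Recovering loadings as the sparsest vectors of a column space under expansion is due to Anandkumar et al. (2013), and Lemma 2(c) adapts their argument to groups. Lemma 3 is related to the uniqueness of maximal presentations of transversal matroids (Bondy, 1972). Our main new step is Lemma 5, which removes the noise one circuit at a time. By comparison, Anandkumar et al. need $n\ge3m$, or $n\ge2m$ with incoherence conditions, and the condition of Anderson and Rubin (1956) needs $n\ge2m+1$.

**Factor analysis.** At $d=0$, the inequality $f(c,d)\ge k$ is the bound of Ledermann (1937). Bekker and ten Berge (1997) proved global identification strictly below it. Sturma et al. (2025) identify parameters when the sparse pattern is known. Theorem 2 is analogous to the theorem of Tanigawa (2015) that vertex-redundant rigidity implies global rigidity.

**Score-based causal discovery.** The acceptance rule and the plan of learning measurements first come from Dong et al. (2026). Phase 3 is the backward phase of Chickering (2002), which Dong et al. (2026) and Zhang et al. (2026) also use. Corollary 1 uses the score-and-dimension argument of Ng et al. (2024) and Dong et al. (2026).

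## B Proofs

### B.1 Auxiliary Lemmas

In this subsection parameters may be real or complex, with covariances given by the same polynomials. We use three standard facts.

**Matchings.** The generic rank of a matrix with a prescribed zero pattern is the size of a maximum matching in the pattern (Edmonds, 1967). Faithful parameters attain this rank for each $\Lambda_{A,T}$, because $\Phi$ is invertible and $\mathrm{Cov}((Y_A,L_{T^c}),L)$ has rank $\mathrm{rank}\,\Lambda_{A,T}+m-k(T)$. Thus circuits are the minimal dependent sets of rows of $\Lambda$.

**Treks.** A trek is a pair of directed paths with a common source. The generic rank of the cross-covariance of two vertex sets is the minimum of $|Q_1|+|Q_2|$ over pairs of vertex sets such that every trek between them meets $Q_1$ on its first path or $Q_2$ on its second (Sullivant et al., 2010). In particular, some set whose size is at most this rank meets all those treks.

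**d-separation.** For faithful parameters, $T$ d-separates $p$ and $q$ in $\mathcal D$ if and only if $\mathrm{rank}\,\Phi_{T\cup p,\,T\cup q}=k(T)$. One direction is the Markov property. For the other, keep only the coefficients between the first members of the groups and use completeness of d-separation for Gaussian DAG models.

Write $U=\mathrm{col}\,\Lambda$. Let $U_T$ be the span of the columns belonging to the groups in $T$, and let $U[B]$ be the space of vectors in $U$ supported in $B$. Put $r(A)=\mathrm{rank}\,\Lambda_{A,\cdot}$ and $b_p=|\mathrm{ch}(p)|-k_p+1$.

**Lemma 2.** Let $\mathcal G$ be separated, with faithful parameters.

- (a) $\Lambda$ has rank $m$, and every observed variable lies in a circuit. For all $p$ and $j$, $U[\mathrm{ch}(p)\cup\{j\}]=U_p$.
- (b) If $\Lambda y$ vanishes on a circuit $A$, then $y_p=0$ for all $p\in\mathrm{pa}(A)$.
- (c) Let $u=\Lambda y\ne0$ and $T=\{p:y_p\ne0\}$. Then $u$ has at most $k(T)-1$ zeros in $\mathrm{ch}(T)$. Hence $|\mathrm{supp}\,u|\ge b_p$ for all $p\in T$, strictly if $|T|\ge2$.

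*Proof.* (a) By (1) and Hall's theorem, the latent variables outside $L_p$ can be matched into the complement of $\mathrm{ch}(p)\cup\{j\}$. This gives the last claim. Also $L_p$ can be matched into $\mathrm{ch}(p)\setminus\{j\}$. So $\Lambda$ has rank $m$ even without row $j$, and $j$ lies in a circuit.

(b) More generally, let $A\subseteq\mathrm{ch}(T)$ be a minimal dependent set of rows of $\Lambda_{\cdot,T}$, and put $T'=\mathrm{pa}(A)\cap T$. Hall's theorem and minimality give $k(T')\le|A|-1$. These rows have rank $|A|-1$, so $\Lambda_{A,T'}$ has full column rank. For (b), let $T$ contain all groups.

(c) If $u$ had $k(T)$ zeros in $\mathrm{ch}(T)$, the corresponding rows of $\Lambda_{\cdot,T}$ would be dependent. Applying the argument of (b) to a minimal dependent subset would give $y_p=0$ for some $p\in T$, a contradiction. Thus $|\mathrm{supp}\,u|\ge|\mathrm{ch}(T)|-k(T)+1$. If $|T|\ge2$, apply (1) to $T\setminus\{p\}$. ∎

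It follows that $\mathrm{col}\,S=U$, that $\mathrm{rank}\,S_{A,\cdot}=r(A)$, and that $\dim U[B]=m-r([n]\setminus B)$.

**Lemma 3.** Under the same hypotheses, run the grouping loop with $\nu(B)=\dim U[B]$ and $\hat m=m$. Round $s$ records exactly the groups with $b_p=s$, with their true sizes and child sets. In particular, the circuits determine all group sizes and child sets.

*Proof.* Use induction on $s$. Let $|B|=s$ and $0\ne u\in U[B]$, and define $T$ as in Lemma 2(c). For $j\in\mathrm{ch}(T)\setminus B$, at most $k(T)-2$ elements of $\mathrm{ch}(T)$ lie outside $B\cup\{j\}$. A two-dimensional subspace of $U_T$ vanishes on them. Hence $\mathrm{ch}(T)\subseteq\bar B$.

If some $p\in T$ has $b_p<s$, then $\bar B$ contains a recorded set and is discarded. Otherwise Lemma 2(c) gives $T=\{p\}$, $b_p=s$ and $B\subseteq\mathrm{ch}(p)$.

In this case, for $j\notin\mathrm{ch}(p)$, Lemma 2(a) gives $U[B\cup\{j\}]=U[B]\subseteq U_p$. This space has dimension one, since otherwise it would contain a nonzero vector with support smaller than $b_p$. So $\bar B=\mathrm{ch}(p)$ and $|\bar B|-s+1=k_p$. By (1) no child set contains another, so $p$ is recorded unless it already was.

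Finally, if $b_p=s$, every $s$-subset of $\mathrm{ch}(p)$ supports a nonzero vector of $U_p$. So the loop reaches $p$. ∎

**Lemma 4.** Two separated graphs that produce the same $S$ at faithful parameters are Markov equivalent.

*Proof.* The matrix $S$ determines $r$, so the groups agree by Lemma 3. It also determines $U_p=U[\mathrm{ch}(p)]$. Hence $\Lambda'=\Lambda Q$ for an invertible block diagonal matrix $Q$, and $\Phi=Q\Phi'Q^\top$. The ranks that encode d-separation therefore agree. ∎

Call a group *detached* if it has exactly $2k_p$ pure children and no other neighbour. Call a circuit detached if it lies among the children of a detached group. Let $Z_s$ be the union of the non-detached circuits of size less than $s$.

**Lemma 5 (No False Circuits).** Let $\mathcal G$ be a CFM with faithful parameters, and let $\Delta$ be a diagonal matrix that vanishes on $Z_s$. Let $A$ be an $s$-set containing no circuit of size less than $s$. If the rows $A$ of $S+\Delta$ are dependent, then $A$ is a circuit. Moreover, $\Delta$ vanishes on $A$ unless $A$ is a detached circuit.

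*Proof.* We may assume that $A$ is not a detached circuit. Choose $w\ne0$ supported in $A$ with $(S+\Delta)w=0$, and put $y=\Phi\Lambda^\top w$. Then $\Lambda y=-\Delta w$ vanishes on $Z_s$ and outside $A$.

Let $R$ be the set of groups $p$ that have a child in $Z_s$ or have $k_p$ pure children outside $A$. Then $y_p=0$ for $p\in R$. In the first case this is Lemma 2(b). In the second, the loading block of those children is invertible. Consequently
$$w_A^\top M=0,\qquad M=\mathrm{Cov}\big(Y_A,(Y_{A^c},L_R)\big)=\mathrm{Cov}\big(X_A,(X_{A^c},L_R)\big).$$
The matrix $M$ has $\Lambda_{A,\cdot}$ as a left factor. We claim that its rank is $r(A)$.

Suppose not. Then a set $Q$ with $|Q|<r(A)$ meets every trek from $X_A$ to $X_{A^c}\cup L_R$. Match $r(A)$ elements of $A$ to distinct latent parents. Some edge $\ell\to i$ of this matching avoids $Q$. Let $p$ be the group of $\ell$. The edge is itself a trek, so $p\notin R$.

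By (1), the latent neighbours $\ell'$ of $\ell$ can be matched to distinct observed children $j(\ell')\notin\mathrm{ch}(p)$. Consider the $\deg(p)$ disjoint sets
$$\{j\}\quad(j\in\mathrm{ch}(p)),\qquad\{\ell',j(\ell')\}\quad(\ell'\text{ a latent neighbour of }\ell).$$
Each meets $A\cup Q$. Otherwise one of
$$i\leftarrow\ell\to j,\qquad i\leftarrow\ell\to\ell'\to j(\ell'),\qquad i\leftarrow\ell\leftarrow\ell'\to j(\ell')$$
would be a trek from $A$ to $A^c$ that avoids $Q$. Therefore
$$\deg(p)\le s+r(A)-1.\tag{2}$$

Suppose $p$ satisfies Definition 5(a). Then (2) gives $g(p)<s$. Also $p$ is not detached, since a detached group has degree $2k_p$ and $g(p)=k_p+1$. So $p$ has a child in $Z_s$, which contradicts $p\notin R$.

Suppose $p$ satisfies Definition 5(b). Since $p\notin R$, the set $A$ contains $k_p+1$ pure children of $p$. They form a circuit, so they are all of $A$. Now (2) gives $\deg(p)\le2k_p$. Thus $A$ is a detached circuit, which we excluded.

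This proves the claim. Hence $M$ and $\Lambda_{A,\cdot}$ have the same left kernel, and $\Lambda^\top w=0$. So $A$ is a circuit and $\mathrm{supp}\,w=A$. Finally $\Delta w=-Sw=0$, so $\Delta$ vanishes on $A$. ∎

### B.2 Proof of Proposition 1

With at least two groups, (1) implies $|\mathrm{ch}(p)|>k_p$ for all $p$. So (1) fails for some $p$ and some inclusion-minimal $T$. Put $J=\mathrm{ch}(T)\setminus\mathrm{ch}(p)$. Since $\mathcal D$ is complete, $\Phi$ is unrestricted.

If $J=\emptyset$, choose $q\in T$ and replace $L_q$ by its residual after regression on $L_p$. This preserves the loading pattern, because $\mathrm{ch}(q)\subseteq\mathrm{ch}(p)$, and it makes $\Phi_{pq}=0$. So the model is unchanged if $p$ and $q$ become nonadjacent sources and all other pairs stay adjacent.

If $J\ne\emptyset$, it can be matched into $L_T$. Otherwise some $J'\subseteq J$ has $k(\mathrm{pa}(J')\cap T)<|J'|$. Then $T'=T\setminus\mathrm{pa}(J')$ satisfies
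$$|\mathrm{ch}(T')\setminus\mathrm{ch}(p)|\le|J|-|J'|<k(T'),$$
contradicting minimality. Now add all edges from $L_p$ to $J$. Generically $\Lambda_{J,T}$ has full row rank, so the new loadings can be cancelled by subtracting combinations of the columns of $T$. The resulting columns are supported in $\mathrm{ch}(p)$, and $\Phi$ absorbs the change of basis. The variety is therefore unchanged. ∎

### B.3 Proof of Theorem 1

For either graph, the faithful complex parameters form a nonempty Zariski open set. Its image contains a dense open subset of $V(\mathcal G)=V(\mathcal G')$. So some matrix arises from faithful parameters of both graphs. Write it as $S+D=S'+D'$, and put $\Delta=S'-S$.

We show by induction on $s$ that the graphs have the same circuits of size less than $s$, and that $\Delta$ vanishes on $Z_s\cup Z'_s$. This is trivial for $s=1$. A circuit of $\mathcal G'$ of size $s$ contains no smaller circuit of $\mathcal G$, and its rows in $S+\Delta$ are dependent. By Lemma 5 it is a circuit of $\mathcal G$, and $\Delta$ vanishes on it unless it is detached in $\mathcal G$. Exchanging the graphs completes the step.

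By Lemma 3 the group sizes and child sets agree. By Lemma 2(a), $\Delta$ is supported on the children of groups that are detached in both graphs. Each such group forms, with its children, a connected component of both graphs. Remove these components and apply Lemma 4. ∎

### B.4 Proof of Theorem 2

Choose $\Sigma=S+D=S'+D'$ as in B.3, and put $\Delta=S'-S$. We may also require that the local identifiability conditions hold at the chosen parameters of $\mathcal G$. By generic smoothness, we may require that the derivatives $\dot S+\dot D$ of the parametrization of $\mathcal G$ fill the tangent space of the common variety at $\Sigma$.

Let $\pi$ be a matrix with kernel $U$. By Lemma 2(c), nonzero vectors of $U$ have at least three nonzero entries. So the images $\pi e_j$ of the coordinate vectors are pairwise linearly independent.

Fix a latent variable $\ell$ of $\mathcal G'$, and let $u$ be column $\ell$ of $\Lambda'\Phi'$. For an observed child $j$ of $\ell$, differentiation in $\Lambda'_{j\ell}$ gives a tangent vector. Hence
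$$e_ju^\top+ue_j^\top=\dot S+\dot D$$
for some direction in the parameters of $\mathcal G$. Delete row and column $j$. Local identifiability then gives $\dot D=\alpha e_je_j^\top$ for a scalar $\alpha$.

Since $\pi\Lambda=0$, the product rule gives $\pi\dot S\pi^\top=0$. With $a=\pi e_j$ and $v=\pi u$, we obtain $av^\top+va^\top=\alpha aa^\top$. Thus $v$ is a multiple of $\pi e_j$. The variable $\ell$ has at least two observed children, so $v=0$.

This holds for every $\ell$, so $\pi S'=0$ and $\pi\Delta=0$. No $\pi e_j$ is zero, hence $\Delta=0$. Lemma 4 completes the proof. ∎

### B.5 Proof of Corollary 1

Separated graphs have $m<n$, so $\mathbb G$ is finite. For almost all parameters, therefore, $\Sigma^*\in V(\mathcal G)$ implies $V(\mathcal G^*)\subseteq V(\mathcal G)$ for every $\mathcal G\in\mathbb G$. The graph $\mathcal G^*$ maximizes the population score. Any other maximizer $\hat{\mathcal G}$ has $\Sigma^*$ in the closure of its model (see B.8), so $V(\mathcal G^*)\subseteq V(\hat{\mathcal G})$. Least dimension and irreducibility force equality. Apply Theorem 2 if either graph is redundant, and Theorem 1 otherwise. ∎

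### B.6 Proof of Theorem 3

**Lemma 6.** Let $c\ge1$, let $W\subseteq\mathbb C^k$ be a fixed subspace of codimension $\rho$, and let $\Lambda_0$ be a generic $(k+c)\times k$ matrix. The diagonal matrices $E$ with $E\ker\Lambda_0^\top\subseteq\Lambda_0W$ form a space of dimension $\max(0,k-f(c,\rho))$.

*Proof.* The spaces $\ker\Lambda_0^\top\subseteq(\Lambda_0W)^\perp$ have dimensions $c$ and $c+\rho$. Left multiplication of $\Lambda_0$ by invertible matrices acts transitively on such flags, so the flag is generic. We may thus take generic vectors $v_1,\dots,v_{c+\rho}$ that span the larger space, with the first $c$ spanning the smaller. The condition on $E$ reads
$$\sum_iE_{ii}\,v_a(i)\,v_b(i)=0\qquad(1\le a\le c,\ a\le b\le c+\rho).$$
Its coefficient matrix evaluates $c+f(c,\rho)$ distinct monomials at $k+c$ generic points, so it has maximal rank. ∎

**Part 1.** We first show that the noise is locally identifiable whenever every group has $c\ge1$ and $f(c,d)\ge k$.

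Suppose $\dot S=E$ is diagonal. Fix a group $p$ with set of pure children $C$, and put $\Lambda_0=\Lambda_{C,p}$. For $w\in\ker\Lambda_0^\top$, extended by zeros,
$$Ew=\dot Sw=\mathrm{Cov}(Y,L_p)\,x,\qquad x=\dot\Lambda_0^\top w.$$
The left side vanishes outside $C$. So $E_{CC}\ker\Lambda_0^\top\subseteq\Lambda_0W$, where $W=\Phi_{pp}\ker\mathrm{Cov}(Y_{C^c},L_p)$. This space does not depend on $\Lambda_0$.

Its codimension $\rho=\mathrm{rank}\,\mathrm{Cov}(X_{C^c},L_p)$ is at least $\min(k,d)$. Indeed, a set that meets all treks from $L_p$ to $X_{C^c}$ and misses some member of $L_p$ must meet $d$ disjoint sets. These are the individual impure children of $p$, and the pairs obtained by matching the latent neighbours to distinct pure children of their own groups. Hence $f(c,\rho)\ge k$, and Lemma 6 gives $E_{CC}=0$.

For an impure variable $i$, choose $w\in\ker\Lambda^\top$ with $w_i=1$ and all other nonzero entries on pure children. Then $E_{ii}=w^\top\dot Sw=0$. Thus $E=0$.

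Now assume the hypothesis of part 1. The graph is separated, and $|\mathrm{ch}(p)|\ge k_p+2$. Deleting a pure child replaces $c$ by $c-1$ for its group. Deleting an impure child replaces $d\ge1$ by $d-1$ for its parent groups, and $f(c,d-1)=f(c-1,d)+d-1\ge k$. In both cases the preceding argument applies, so the graph is redundant.

**Part 2.** Let $p$ have size $k$ and a set $C$ of $h=k+c$ pure children. Let $q\to p$ have size $d-1$ and a set $C'$ of at least $d$ pure children. Add one common child $j$, and put $J=C\cup\{j\}$. This graph $\mathcal G$ is separated, and $p$ has type $(k,c,d)$.

Let $V_0$ be the closure of the set of symmetric matrices with $\Sigma_{JJ}$ arbitrary and
$$\Sigma_{JC'}=\Gamma\Lambda_1^\top,\qquad\Sigma_{C'C'}=\Lambda_1\Phi_{qq}\Lambda_1^\top+D_1.$$
Here $\Gamma$ and $\Lambda_1$ are arbitrary matrices with $d-1$ columns, $\Phi_{qq}$ is symmetric, and $D_1$ is diagonal. Taking $\Gamma=\mathrm{Cov}(X_J,L_q)$ shows that $V(\mathcal G)\subseteq V_0$.

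For the reverse inclusion, consider the map
$$\psi(\Lambda_0,\Phi_{pp},\Xi,D_0)=\big(\Lambda_0\Phi_{pp}\Lambda_0^\top+D_0,\ \Lambda_0\Xi\big),$$
where $\Lambda_0$ is $h\times k$, $\Phi_{pp}$ is symmetric, $\Xi$ is $k\times d$, and $D_0$ is diagonal. Note that $d\le f(c,d)\le k$. Take a vector in the kernel of the differential of $\psi$ at a generic point. For $w\in\ker\Lambda_0^\top$ and $x=\dot\Lambda_0^\top w$, it satisfies
$$\dot D_0w=-\Lambda_0\Phi_{pp}x,\qquad\Xi^\top x=0.$$
By Lemma 6 with $W=\Phi_{pp}\ker\Xi^\top$, the matrix $\dot D_0$ lies in a space of dimension $k-f(c,d)$. If $\dot D_0=0$, then $x=0$ for all $w$. In that case $\dot\Lambda_0=\Lambda_0Q$ for a $k\times k$ matrix $Q$, which determines $\dot\Phi_{pp}$ and $\dot\Xi$. So the differential has rank at least
$$hk+\binom{k+1}2+kd+h-\big(k^2+k-f(c,d)\big)=\binom{h+1}2+hd.$$
This is the dimension of the target, so $\psi$ has dense image.

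Given generic data defining a point of $V_0$, choose a preimage of $(\Sigma_{CC},[\Gamma_{C,\cdot},\Sigma_{Cj}])$ under $\psi$, with $\Phi_{pp}$ invertible. Write $\Xi=[\Phi_{pq},\xi]$. The resulting $\Phi$ is invertible for generic $\Phi_{qq}$. Choose the loading vector $\lambda$ of $j$ so that $\Phi\lambda$ has blocks $\xi$ and $\Gamma_{j,\cdot}^\top$, and choose $D_{jj}$ to match $\Sigma_{jj}$. The group DAG is complete, so these parameters give a point of $V(\mathcal G)$. Hence $V(\mathcal G)=V_0$.

The variety $V_0$ is invariant under permutations of $J$. Exchanging $j$ with a member of $C$ therefore gives an algebraically equivalent graph with different child sets. ∎

### B.7 Proof of Lemma 1

Call $S'$ a *witness* for a rank state if $\Sigma^*=S'+D'$ is a decomposition as in Definition 7. Along a convergent sequence in $\mathcal M(\mathcal C)$ both positive semidefinite summands stay bounded, and rank bounds are closed conditions. So the oracle accepts a rank state exactly when it has a witness.

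After round $s$ of Phase 1, the accepted sets are exactly the circuits of size at most $s$, and $S'-S$ vanishes on $Z_{s+1}$ for every witness $S'$. This follows by induction on $s$. Every circuit is accepted, because the true $S$ is a witness. Conversely, Lemma 5 applies to every witness of an accepted proposal and gives both remaining claims. By Lemma 2(a) the phase terminates.

From then on, every witness $S'$ equals $S$ except possibly on diagonal entries of children of detached groups. Let $p$ be detached. Then $\mathrm{ch}(p)$ indexes a direct summand of $S'$. Round $k_p+1$ was completed, so any $k_p+1$ rows of this block are dependent. Any set $A$ of $k_p$ rows is independent, because
$$S'_{A,\,\mathrm{ch}(p)\setminus A}=\Lambda_{A,p}\,\Phi_{pp}\,\Lambda_{\mathrm{ch}(p)\setminus A,\,p}^\top$$
is invertible. Thus every witness satisfies
$$\mathrm{rank}\,S'_{A,\cdot}=r(A)\quad\text{for all }A\subseteq[n].\tag{3}$$
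So a proposal $(A,t)$ in Phase 2 is accepted exactly when $r(A)\le t$. Hence $\hat m=m$ and $\nu(B)=\dim U[B]$, and Lemma 3 applies. ∎

### B.8 Proof of Theorem 4

**The oracle run.** By Lemma 1, Phase 3 starts with the true groups. Write $\mathcal D^*\le\mathcal D'$ if every d-separation of $\mathcal D'$ holds in the true group DAG $\mathcal D^*$. We claim that the oracle accepts $\mathcal D'$ exactly when $\mathcal D^*\le\mathcal D'$.

If $\mathcal D^*\le\mathcal D'$, the true $\Phi$ is Markov to $\mathcal D'$, so $\Sigma^*$ lies in its model.

Conversely, let $S_\tau+D_\tau\to\Sigma^*$ within that model, where $S_\tau=\Lambda_\tau\Phi_\tau\Lambda_\tau^\top$. Pass to a subsequence with $S_\tau\to S'$. Every $\Lambda_\tau$ is supported on the true pattern, so $S'$ is a witness for the final state of Phase 1. By B.7, $S'$ has rank $m$, and $U'=\mathrm{col}\,S'$ is the direct sum of the spaces $U'[\mathrm{ch}(p)]$. These have dimension $k_p$, and they equal $U_p$ when $p$ is not detached.

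For large $\tau$ the matrix $S_\tau$ has rank $m$, so its column space converges to $U'$. Change basis within each group so that its columns in $\Lambda_\tau$ are orthonormal. This preserves the Markov property. Along a subsequence, these columns converge to a basis of $U'[\mathrm{ch}(p)]$. The limit of $\Lambda_\tau$ therefore has rank $m$, and $\Phi_\tau$ converges to a positive definite $\Phi'$ that is Markov to $\mathcal D'$.

On the non-detached groups, $\Phi'$ equals $\Phi$ up to changes of basis within groups, because $S'=S$ on their children. Each detached group is uncorrelated with all others under both matrices. So $\Phi$ is Markov to $\mathcal D'$, and faithfulness gives $\mathcal D^*\le\mathcal D'$. This proves the claim.

By Chickering (2002, Theorem 4), if $\mathcal D^*\le\mathcal D'$, then covered edge reversals and edge additions transform $\mathcal D^*$ into $\mathcal D'$. Covered reversals preserve the equivalence class. If the two DAGs are not equivalent, the DAG just before the last addition therefore represents an accepted neighbour of the class of $\mathcal D'$. Each move removes an edge, so the oracle run ends at the class of $\mathcal D^*$.

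**Finite samples.** The saturated score exceeds $\mathrm{score}(\mathcal M)$ by
$$\gamma(\mathcal M)=\inf_{\Sigma\in\mathcal M}\tfrac12\sum_i(\mu_i-1-\log\mu_i),$$
where the $\mu_i$ are the eigenvalues of $\Sigma^{-1}\hat\Sigma$. If $\Sigma^*\in\overline{\mathcal M}$, then $\hat\Sigma-\Sigma^*=O_P(N^{-1/2})$ gives $\gamma(\mathcal M)=O_P(1/N)$.

If $\Sigma^*\notin\overline{\mathcal M}$, then $\gamma(\mathcal M)$ is bounded below by a positive constant for $\hat\Sigma$ near $\Sigma^*$. Otherwise there would be $\hat\Sigma_\tau\to\Sigma^*$ and $\Sigma_\tau\in\mathcal M$ with all $\mu_i\to1$, which forces $\Sigma_\tau\to\Sigma^*$.

There are finitely many states. Since $\delta_N\to0$ and $N\delta_N\to\infty$, the following holds with probability tending to one. From every state whose closure contains $\Sigma^*$, the score rule and the oracle accept the same moves. On this event CGES performs an oracle run. ∎

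## C Limitations

The greedy guarantee covers CFMs. For redundant models that are not CFMs, we prove only identifiability and consistency of exact search. Theorem 3 leaves a gap of at most one child for $d\ge2$, and its negative part concerns equality constraints. Each score evaluation is a nonconvex optimization, and the number of evaluations can be exponential, as for LGES. All results assume linear models in which observed variables have no children. We report no experiments.
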